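# A Sharp Imbalance Threshold for the Choice of Prior in Uncertain Naïve Bayes with Binary Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kaplan and Hare showed that second-order naïve Bayes with uniform priors and fixed training sizes can become certain of the wrong class as the number of nodes grows. This paper determines how far other priors can shrink the set of likelihoods for which this happens. Each class receives an independent nondegenerate prior that is shared by all nodes and may depend on both training sizes. For binary nodes, false declarations can be confined to arbitrarily close pairs of likelihoods if and only if each class has at least two samples and the two sizes differ by at most two. If the sizes differ by at least three and by at least a fixed fraction of the smaller size N, then every such pair of priors fails at a squared Hellinger separation of order 1/N or more, and the uniform prior is optimal up to a constant. For equal sizes of at least two, the positive result holds for every finite alphabet.**

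***Index Terms*—Uncertain Bayesian networks, second-order probabilities, class imbalance, minimax lower bounds**

## I. Introduction

Uncertain naïve Bayes represents each learned likelihood by its posterior distribution and propagates these distributions to the queried class. Kaplan and Hare [1] proved that the resulting uncertainty vanishes as the number of nodes grows, provided that a certain quasi-divergence is nonzero. When it is negative, the declaration is almost surely false. Their analysis uses the uniform prior, and their binary examples show that imbalanced training data enlarge the region of false declarations.

A natural response is to give each class a prior suited to its sample size. For plug-in naïve Bayes, Rennie et al. [2] studied the bias caused by imbalance, and Frank and Bouckaert [3] proposed correcting it through the attribute priors. Recent work learns the Dirichlet concentration from the data and proves an improvement in estimation risk over Laplace smoothing [4]. These works analyze particular corrections. We know of no earlier determination of what the best priors can achieve.

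The obstacle is not a lack of information. Debiased distance classifiers [5] and fair quadratic scores [6], [7] favor the true class in expectation with only two samples per class. The question is how closely a Bayesian posterior can imitate them.

This paper answers that question for binary nodes and independent class priors that are common to all nodes. With at least two samples per class, suitable priors make the failure region arbitrarily small when the training sizes differ by zero, one or two. A difference of three makes this impossible. Under proportional imbalance, no priors improve on the order of the separation required by the uniform prior. Discarding data from the larger class therefore allows a guarantee that is unattainable with all the data. Benefits of undersampling are known in other models: it is minimax optimal in some nonparametric problems [8], and it can improve maximum-margin classifiers [9].

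Section II describes the network, and Section III defines the performance measure. Section IV gives the results, and Section V illustrates them. Sections VI and VII discuss their scope and conclude.

## II. Uncertain Naïve Bayes with General Priors

The parent takes a value $h\in\{0,1\}$, and its children are conditionally independent and $K$-valued. Each child is trained independently with $N_h\ge1$ samples from class $h$. Write

$$N=\min\{N_0,N_1\},\qquad \Delta=|N_1-N_0|.$$

The conditional probability mass functions (pmfs) of class $h$ have prior $\pi_h$, independently over classes and nodes. Throughout, a *prior* is a probability measure on the open simplex that is not a point mass and has $\int|\log\theta_k|\,d\pi<\infty$ for all $k$.

A Monte Carlo trace draws $\boldsymbol\theta_{i,h}$ from the posterior for node $i$ and class $h$. Given the observations $z_i$, it declares a class according to the sign of

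$$\mathcal L=\sum_i\log(\theta_{i,1,z_i}/\theta_{i,0,z_i}).$$

Let $D_h$ be the expected contribution of one node in favor of $h$ when $h$ is true. For uniform priors, $D_1$ is the quasi-divergence of [1]. For identically distributed nodes, the strong law of large numbers shows that almost every trace becomes certain and correct if $D_h>0$, and certain and wrong if $D_h<0$.

Except in Lemma 3 and Theorem 3, the nodes are binary. The first value has true probability $p$ under $h=1$ and $q$ under $h=0$. If $\theta$ is a sampled probability of that value, put

$$\lambda=\operatorname{logit}\theta,\qquad \phi(\lambda)=\log(1+e^\lambda),$$

so that $\log\theta=\lambda-\phi(\lambda)$ and $\log(1-\theta)=-\phi(\lambda)$. For either class, let $\langle\cdot\rangle_n$ denote posterior expectation when the first value occurs $n$ times in training. Define

$$u_n=\langle\lambda\rangle_n,\qquad v_n=\langle\phi(\lambda)\rangle_n.$$

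Let $U_h(p)$ and $V_h(p)$ be their means for class $h$ when $n\sim\mathrm{Bin}(N_h,p)$. Then

$$\begin{aligned}D_1(p,q)&=p\,[U_1(p)-U_0(q)]-[V_1(p)-V_0(q)],\\ D_0(p,q)&=[V_1(p)-V_0(q)]-q\,[U_1(p)-U_0(q)].\end{aligned}\tag{1}$$

## III. The Failure Radius

We measure separation by the squared Hellinger distance

$$H^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2.$$

The *failure radius* of a pair of priors is

$$\rho=\sup\{H^2(p,q):\ \min(D_0(p,q),D_1(p,q))<0\},$$

with $\sup\emptyset=0$. Let $\rho^*(N_0,N_1)$ be its infimum over all $\pi_0$ and $\pi_1$. The priors may thus depend on both sample sizes.

A lower bound on $\rho$ supplies networks of identical nodes whose declaration is almost surely false. Our upper bounds are proved in the stronger form that both $D_h$ are strictly positive beyond the stated separation.

## IV. Theory

The lower bounds rest on the following constraints, which every posterior satisfies.

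**Lemma 1.** *Fix a prior and a sample size. Put $b_n=v_{n+1}-v_n$ and $a_n=u_{n+1}-u_n-b_n$. Whenever the indices are in range, $a_n,b_n>0$ and*

$$\phi(u_n)\le v_n\le\phi(u_{n+1}),\tag{2}$$

$$\min\{b_i,a_j\}\le\log2\qquad(j\ge i+2),\tag{3}$$

$$b_n^2\le e^{u_{n+2}-u_{n-1}}\,b_{n-1}b_{n+1},\tag{4}$$

$$\log\langle e^{\pm m(\lambda-u_n)}\rangle_n\le m(u_{n+m}-u_{n-m})\qquad(m=1,2,\ldots).\tag{5}$$

*Proof.* See Appendix A. □

A small failure radius ties the two classes together.

**Lemma 2.** *Let $q<p$ and $H^2(p,q)>\rho$. For either $h$, the differences $\delta U=U_h(p)-U_{1-h}(q)$ and $\delta V=V_h(p)-V_{1-h}(q)$ satisfy*

$$\delta U\ge0,\qquad q\,\delta U\le\delta V\le p\,\delta U.$$

*Proof.* Both expressions in (1) are nonnegative at $(p,q)$ and at $(q,p)$. This gives the bounds on $\delta V$, and these imply $\delta U\ge0$. □

The constructions use priors with widely separated atoms.

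**Lemma 3.** *Fix a sample size $M$ and a finite set $\mathcal X\subset\mathbb R^K$ of at least two vectors, each with minimum coordinate zero. Give each vector a cost $c(\mathbf x)$ and a weight $w(\mathbf x)>0$. There are priors indexed by $L$ such that, for every count vector $\mathbf n$, the vector $-L^{-1}\langle\log\boldsymbol\theta\rangle_{\mathbf n}$ converges as $L\to\infty$ to the $w$-weighted average of the minimizers of $\mathbf n\cdot\mathbf x+c(\mathbf x)$.*

*Proof.* Let $Z(\mathbf x)=\sum_ke^{-Lx_k}\in[1,K]$. Put mass proportional to $w(\mathbf x)e^{-Lc(\mathbf x)}Z(\mathbf x)^M$ on the pmf $\theta_k=e^{-Lx_k}/Z(\mathbf x)$. Its posterior mass is proportional to $w(\mathbf x)e^{-L(\mathbf n\cdot\mathbf x+c(\mathbf x))}$. □

For $K=2$, write $\mathbf x=(\eta^-,\eta^+)$, which places the atom at $\lambda=L\eta$. The lemma then takes the following form. Given finitely many lines with distinct slopes $\eta$, the pair $(u_n,v_n)/L$ tends to the weighted average of $(\eta,\eta^+)$ over the lines that are highest at $n$.

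The first main result locates the threshold.

**Theorem 1.** *For binary nodes, $\rho^*(N_0,N_1)=0$ if and only if $N\ge2$ and $\Delta\le2$.*

*Proof.* We may assume $N=N_0\le N_1$.

*Sufficiency.* We make $(U_h,V_h)/L$ converge, for both classes, to

$$U^\circ(p)=Np^{N-1}-1,\qquad V^\circ(p)=(N-1)p^N.\tag{6}$$

With $M\in\{N,N+1,N+2\}$ samples, these are the binomial means of

$$u_n^\circ=N\binom n{N-1}\Big/\binom M{N-1}-1,\qquad v_n^\circ=(N-1)\binom nN\Big/\binom MN.$$

The sequence $u_n^\circ$ is nondecreasing, and $v_n^\circ\ge0$ vanishes for $n<N$. The difference $v_n^\circ-u_n^\circ$ is the probability that a random subsample of size $N$ contains the second value at least twice. It is therefore nonnegative and vanishes for $n\ge M-1$. Hence $v_n^\circ=(u_n^\circ)^+$, except when $M=N+2$ and $n=N$.

For $M\le N+1$, apply Lemma 3 to the pieces of a convex piecewise linear function that has slope $u_n^\circ$ at $n$ and kinks only at half-integers.

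For $M=N+2$, put $R=(N+1)(N+2)$. Then

$$u_{N-1}^\circ=-\frac{(N-1)(N+4)}R,\qquad u_{N+1}^\circ=\frac{2(N-1)}{N+2},$$

$$v_N^\circ-u_N^\circ=\frac{N(N-1)}R,\qquad v_N^\circ=\frac{2(N-1)}R.$$

Let the pieces with slopes $u_{N-1}^\circ$ and $u_{N+1}^\circ$ meet at $N$, and add a horizontal line through that kink. Give these three lines the respective weights

$$\frac N{N+4},\qquad\frac1{N+1},\qquad\frac{3N}{(N+1)(N+4)}.$$

The weights sum to one, and they average $(\eta,\eta^+)$ to $(u_N^\circ,v_N^\circ)$.

By (1), $D_1/L\to G_N(p,q)$ and $D_0/L\to G_N(q,p)$ uniformly, where

$$G_N(p,q)=p^N-q^N-Nq^{N-1}(p-q).$$

Strict convexity of $p^N$ gives $G_N>0$ for $p\ne q$. By compactness, $\rho\to0$.

*Necessity.* Take a sequence of priors with $\rho\to0$, and let $W=\max_h[U_h(1)-U_h(0)]$. By Lemma 2 and monotonicity, the polynomials

$$\frac{U_h-U_0(1/2)}W,\qquad\frac{V_h-V_0(1/2)}W$$

are bounded on $[0,1]$. Pass to a subsequence on which their coefficients converge. The limits satisfy Lemma 2 for all $q<p$. Thus both classes have the same limits $\bar U$ and $\bar V$, with

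$$\bar V'(p)=p\,\bar U'(p),\qquad \bar U(1)-\bar U(0)=1.$$

The first identity is Savage's condition for a proper score [10]. Since $\deg\bar V\le N_0$, it gives $\deg\bar U'\le N_0-2$. In particular, $N_0\ge2$.

For class 1, let $\alpha_n=\lim a_n/W$ and $\beta_n=\lim b_n/W$. Differentiating the binomial means gives

$$\begin{aligned}p\,\bar U'(p)&=N_1\sum_n\beta_n\binom{N_1-1}np^n(1-p)^{N_1-1-n},\\ (1-p)\,\bar U'(p)&=N_1\sum_n\alpha_n\binom{N_1-1}np^n(1-p)^{N_1-1-n}.\end{aligned}$$

Let $i$ be the first index with $\beta_i>0$, and let $j$ be the last with $\alpha_j>0$. Then $i\ge1$ and $j\le N_1-2$. Moreover, $\bar U'$ vanishes to order $i-1$ at zero and to order $N_1-2-j$ at one. These orders sum to at most $N_0-2$, so $j-i\ge\Delta-1$.

Suppose that $\Delta\ge3$, so that $j\ge i+2$. By (4), $(b_i/W)^2\le e^Wb_{i-1}/W$. Since $\beta_{i-1}=0<\beta_i$, this forces $W\to\infty$. Then $b_i$ and $a_j$ both diverge, contradicting (3). □

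The second main result gives the optimal order under proportional imbalance.

**Theorem 2.** *For binary nodes and every $\gamma>0$, there is $c_\gamma>0$ such that*

$$\frac{c_\gamma}N\le\rho^*(N_0,N_1)\le\frac4{N+1}\qquad\text{whenever }\Delta\ge\max\{3,\gamma N\}.$$

*Uniform priors satisfy the upper bound for all sample sizes. For all $N\ge2$ and all $\Delta$, one also has $\rho^*(N_0,N_1)\le8\Delta^2/(N-1)^2$.*

*Proof.* See Appendix B for the upper bounds and Appendix C for the lower bound. □

Thus the best priors achieve $o(1/N)$ when $\Delta=o(\sqrt N)$, and none do when $\Delta\ge\gamma N$. The lower bound is proved by magnifying the interval on which the smaller class responds most strongly to its data. Lemma 2 forces both classes to have the same mean behavior there. Away from the ends of $[0,1]$, this would require their sampled likelihoods to be equally dispersed, although one class has more data. Near the ends, (4) supplies the contradiction.

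For balanced data, the positive result extends to every alphabet and to heterogeneous nodes. Let $\mathbf p$ and $\mathbf q$ be the true pmfs of classes 1 and 0.

**Theorem 3.** *Let $K\ge2$, $N_0=N_1\ge2$ and $\epsilon>0$. There are a finite Dirichlet mixture prior, used for both classes, and a constant $L>0$ such that*

$$D_h(\mathbf p,\mathbf q)\ge L\left(\|\mathbf p-\mathbf q\|_2^2-\epsilon\right)\qquad\text{for all }\mathbf p,\mathbf q,h.$$

*Consequently, if the pairs of pmfs are i.i.d. over the nodes with $E\|\mathbf p-\mathbf q\|_2^2>\epsilon$, the limiting declaration is almost surely correct.*

*Proof.* See Appendix D. □

## V. Examples

Take $N_0=N_1=2$ with the prior $\mathrm{Beta}(\alpha,\alpha)$. The digamma recurrence gives

$$D_1(p,q)=\frac{(p-q)\,[\,p-q+2\alpha(2p-1)\,]}{\alpha(\alpha+1)},\qquad D_0(p,q)=D_1(q,p).$$

For $p=0.3$, $q=0.1$ and $\alpha=1$, this is the value $-0.06$ of the false declaration simulated in [1]. Every $\alpha<1/4$ corrects that example. In general, a false declaration requires $|p-q|<2\alpha$.

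Now keep $N_0=2$ and let $N_1=4$. Theorem 1 gives class 1 five atoms, at $\lambda/L\in\{0,\pm\frac12,\pm1\}$. Every count except the tie $n=2$ selects one atom. The tie gives equal weight to the middle three, and both $D_h/L$ tend to $(p-q)^2$.

With $N_1=5$, the same limit would require $v_n/L\to n(n-1)/20$ and $(v_n-u_n)/L\to(5-n)(4-n)/20$, up to additive constants. Both $b_1$ and $a_3$ would then grow like $L/10$, which (3) forbids.

## VI. Discussion

For $N\ge3$, the theorems give $\rho^*(N,N)=0$, whereas $\rho^*(N,2N)$ has order $1/N$. Doubling one training set thus creates false declarations at a fixed separation, even after both priors are chosen anew. The imbalance effect observed in [1] cannot be attributed to the uniform prior.

The constructed priors are extreme. They control the sign of the quasi-divergence, and we make no claim about their calibration or the number of nodes they need. The lower bounds concern binary nodes, and they do not cover priors that couple the classes or vary between nodes. The constant $c_\gamma$ comes from compactness and is not explicit. The exact order of $\rho^*$ for $3\le\Delta=o(N)$ remains open.

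## VII. Conclusion

For binary uncertain naïve Bayes with independent class priors shared by all nodes, the failure region can be made arbitrarily small exactly when both classes have at least two samples and the sizes differ by at most two. Beyond that threshold, and under proportional imbalance, the uniform prior already attains the best possible order of separation.

## Appendix A: Proof of Lemma 1

For sample size $M$, let $d\nu=(1-\theta)^Md\pi$ and $\mu_n=\int e^{n\lambda}d\nu$. The posterior is $e^{n\lambda}d\nu/\mu_n$. Symmetrization gives

$$2\mu_n\mu_{n+1}b_n=\iint e^{n(\lambda+\lambda')}(e^\lambda-e^{\lambda'})(\phi(\lambda)-\phi(\lambda'))\,d\nu\,d\nu.$$

The integrand is positive off the diagonal, so $b_n>0$. Replacing $\phi(\lambda)$ by $\lambda-\phi(\lambda)$ shows that $a_n>0$. With $l_n=\log(\mu_{n+1}/\mu_n)$, the Cauchy–Schwarz inequality yields

$$b_n^2\le e^{l_{n+1}-l_{n-1}}b_{n-1}b_{n+1}.$$

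Since $\langle e^\lambda\rangle_n=e^{l_n}$ and $\langle e^{-\lambda}\rangle_{n+1}=e^{-l_n}$, Jensen's inequality gives

$$u_n\le l_n\le u_{n+1},\qquad\phi(u_n)\le v_n\le\phi(l_n),\qquad 0\le v_{n+1}-u_{n+1}\le\phi(-l_n).$$

These prove (2) and (4). For $j\ge i+2$ they give

$$b_i\le\phi(l_{i+1}),\qquad a_j\le v_j-u_j\le\phi(-l_{j-1})\le\phi(-l_{i+1}).$$

One of the right sides is at most $\phi(0)=\log2$, proving (3). Finally, $\log\langle e^{m\lambda}\rangle_n=l_n+\cdots+l_{n+m-1}\le mu_{n+m}$, and likewise $\log\langle e^{-m\lambda}\rangle_n\le-mu_{n-m}$. This proves (5). □

## Appendix B: Proof of the Upper Bounds in Theorem 2

For the uniform prior and $M$ samples with true probability $p$, Appendix A of [1] gives

$$E\log\theta=-\sum_{k=1}^M\frac{(1-p)^k}k-\frac1{M+1}\ge\log p-\frac1{M+1}.$$

The same holds for $1-\theta$ and $1-p$, so $E\,D_{KL}(p\|\theta)\le1/(M+1)$.

Let $\theta_h$ be the draw for class $h$. Then $D_1=E\,D_{KL}(p\|\theta_0)-E\,D_{KL}(p\|\theta_1)$. If $D_1\le0$, both $E\,D_{KL}(p\|\theta_0)$ and $E\,D_{KL}(q\|\theta_0)$ are at most $1/(N+1)$. The triangle inequality for $H$ and the bound $H^2\le D_{KL}$ give $H^2(p,q)\le4/(N+1)$. The case $D_0\le0$ is symmetric.

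For the other bound, let $N=N_0\le N_1$. Give each class the prior that realizes (6) with its own sample size in place of $N$. Uniformly in $p$ and $q$,

$$D_0/L\to G_{N_1}(q,p)+q^N-q^{N_1},\qquad D_1/L\to p^{N_1}-Npq^{N-1}+(N-1)q^N.$$

The first limit is positive for $p\ne q$. Suppose that the second is nonpositive and $p\ne q$. Then $0<p<1$. With $y=(N-1)(1-q/p)$, we have

$$p^\Delta\le(q/p)^{N-1}(1+y)\le e^{-y}(1+y),$$

where the first inequality forces $y>-1$. Put $A=\Delta\log(1/p)$. Then

$$A\ge y-\log(1+y)\ge\frac{y^2}{2(1+|y|)},$$

so $y^2\le4A+4A^2$. Both $p\log(1/p)$ and $p\log^2(1/p)$ are at most $1-p$. Therefore

$$H^2(p,q)\le\frac{(p-q)^2}{p(1-p)}=\frac{p\,y^2}{(1-p)(N-1)^2}\le\frac{8\Delta^2}{(N-1)^2}.$$

Uniform convergence and compactness finish the proof. □

## Appendix C: Proof of the Lower Bound in Theorem 2

Suppose that the bound fails for some $\gamma$. Then there is a sequence of sizes and priors with $N=N_0\le N_1$, $\Delta\ge\max\{3,\gamma N\}$ and $N\rho\to0$. Theorem 1 implies $N_1\to\infty$. Passing to subsequences freely, assume that $N_1/N\to\kappa\in(1,\infty]$ and that $N$ is constant or diverges. Put $\kappa_0=1$ and $\kappa_1=\kappa$.

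### Step 1: Local coordinates

Let $\zeta(p)=2\sqrt N\arcsin\sqrt p$. Since

$$H(p,q)=2\sin\frac{|\zeta(p)-\zeta(q)|}{4\sqrt N},$$

Lemma 2 eventually applies to all pairs whose $\zeta$ values differ by at least any fixed positive amount.

Let $W>0$ be the largest increment of $U_0$ over a $\zeta$-interval of length one, attained on $[\zeta_*,\zeta_*+1]$. By exchanging the two node values, assume $\zeta_*\le\zeta(1/2)$. Define a parametrization $p(t)$, $t\in I$, and a reference point $r$ according to three cases.

- **(F)** $N$ is constant, so $\kappa=\infty$. Take $p(t)=t$, $I=(0,1)$ and $r=1/2$.
- **(P)** $N\to\infty$ and $\zeta_*$ is bounded. Take $p(t)=t/N$, $I=(0,\infty)$ and $r=1/N$. Then $\zeta(p(t))\to2\sqrt t$.
- **(G)** $\zeta_*\to\infty$. Take $r=\zeta^{-1}(\zeta_*)\le1/2$, $\sigma=\sqrt{r(1-r)/N}$, $p(t)=r+\sigma t$ and $I=\mathbb R$. Then $\sigma/r\to0$ and $\zeta(p(t))-\zeta_*\to t$.

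For class $h$, write $P_t$ and $E_t$ for $n\sim\mathrm{Bin}(N_h,p(t))$, and define $\xi$ by $p(\xi)=n/N_h$. The law of $\xi$ converges to a law $Q_t^h$. This is the point mass at $t$ if $\kappa_h=\infty$. Otherwise it is $\mathrm{Bin}(N,t)/N$ in (F), $\mathrm{Poisson}(\kappa_ht)/\kappa_h$ in (P), and $\mathcal N(t,1/\kappa_h)$ in (G).

### Step 2: Limits of the posterior means

Let $f$ be a function of $n$, varying along the sequence, with $E_tf$ bounded for each $t$. We need two facts.

**(i)** If $f\ge0$, then $\limsup E_t[f;|\xi|>T]\to0$ as $T\to\infty$, locally uniformly in $t$. If also $\kappa_h=\infty$, then $E_t[f;|\xi-t|>\delta]\to0$ for every $\delta>0$.

Indeed, for $t'\ne t$, the function $\log(P_t(n)/P_{t'}(n))$ is affine in $\xi$ and nonpositive at $\xi=t'$. Beyond $t'$, it decreases at rate at least $cN_h/N$, with $c>0$ locally uniform in $t$. Each tail is bounded by $E_{t'}f$ times the largest likelihood ratio on that tail, where $t'$ is fixed between $t$ and the tail.

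**(ii)** If $f$ is nondecreasing, then $E_t|f|$ is bounded for each $t$.

To see this, fix $t'>t$. The total variation distance $\tau$ between $P_t$ and $P_{t'}$ is bounded away from zero. By the monotone likelihood ratio, $P_{t'}(n>k)-P_t(n>k)$ is a concave function of $P_t(n>k)$. It vanishes at both ends and has maximum $\tau$, so it is at least $\tau\min\{P_t(n>k),P_t(n\le k)\}$. Multiplying by $f_{k+1}-f_k$ and summing gives

$$E_{t'}f-E_tf\ge\tau\,E_t|f-\operatorname{median}f|,$$

which proves (ii).

For both classes, set

$$\hat u_n=\frac{u_n-U_0(r)}W,\qquad\hat v_n=\frac{v_n-V_0(r)}{rW},$$

and let $\hat U_h(t)$ and $\hat V_h(t)$ be their $E_t$ means. Maximality of $W$ makes $\hat U_0$ locally bounded. Lemma 2 then bounds $\hat U_1$, $\hat V_1$ and $\hat V_0$.

By (ii), the monotone functions $\hat u$ and $\hat v$ are locally bounded. Extract limits $\bar u_h$ and $\bar v_h$, for each fixed $n$ in the binomial and Poisson limits, and otherwise as functions of $\xi$ by Helly's theorem. By (i), $\hat U_0$ and $\hat V_0$ converge to the smooth functions

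$$\bar U(t)=\int\bar u_0\,dQ_t^0,\qquad\bar V(t)=\int\bar v_0\,dQ_t^0.$$

Lemma 2, applied at $t$ and $t\pm\delta$, shows that $\hat U_1$ and $\hat V_1$ have the same limits. Together with (i), it gives

$$\int\bar u_1\,dQ_t^1=\bar U(t),\qquad\int\bar v_1\,dQ_t^1=\bar V(t),\qquad\bar V'=g\,\bar U',\tag{7}$$

where $g(t)=\lim p(t)/r$ equals $2t$, $t$ and $1$ in (F), (P) and (G), respectively.

The convergence of $\hat U_0$ is locally uniform and includes the finite endpoints of $I$. Hence $\bar U$ increases by one over the limiting maximizing interval. It follows that $\bar u_0$ and $\bar v_0$ are nonconstant, and that $\bar U',\bar V'>0$ on $I$.

Equation (7) determines $\bar u_1$, and in the same way $\bar v_1$. If $\kappa=\infty$, then $\bar u_1=\bar U$. Otherwise, uniqueness of power series and of Laplace transforms gives

$$\begin{aligned}\bar u_1(n)&=E\,\bar u_0(\mathrm{Bin}(n,1/\kappa))&&\text{in (P)},\\ \bar u_1(\xi)&=E\,\bar u_0(\mathcal N(\xi,1-1/\kappa))&&\text{in (G)}.\end{aligned}\tag{8}$$

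The second formula also holds for $\kappa=\infty$. In (P) with finite $\kappa$, the functions $\bar u_1$ and $\bar v_1$ are strictly increasing for large $n$. In all other cases they are continuous and strictly increasing, so convergence to them is locally uniform.

### Step 3: Cases (F) and (P)

For class 1 and $n'<n<n''$, inequality (2) and the convexity of $\phi$ give

$$\frac{\hat v_{n-1}-\hat v_{n'}}{\hat u_n-\hat u_{n'}}\le\frac{\phi'(u_n)}r\le\frac{\hat v_{n''}-\hat v_{n-1}}{\hat u_{n''}-\hat u_n}.\tag{9}$$

In (F), let the three values of $\xi$ tend to $t-\delta$, $t$ and $t+\delta$, and then let $\delta\to0$. This gives $u_n\to\operatorname{logit}t$. Thus $W$ has a finite positive limit, and $\bar U$ is a nonconstant affine function of $\operatorname{logit}t$. This is impossible because $\bar U$ is a polynomial.

In (P), Step 2 provides two choices of $n$ with different limits of $\hat u_n$, for each of which both bounds in (9) have finite positive limits. At both choices, $u_n=-\log N+O(1)$. Hence $W=O(1)$.

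Now turn to class 0, and put $\beta_n=\bar v_0(n+1)-\bar v_0(n)$. By (7),

$$\sum_n\beta_ne^{-t}\frac{t^n}{n!}=t\,\bar U'(t),$$

so $\beta_0=0$. Since $W$ is bounded, (4) gives $\beta_n^2\le C_n\beta_{n-1}\beta_{n+1}$ with $C_n<\infty$. By induction every $\beta_n$ vanishes, although $\bar v_0$ is nonconstant. This excludes (P).

### Step 4: Case (G)

Here $\bar V=\bar U$, $\bar U(0)=0$ and $\bar U(1)=1$. Thus $\bar v_1=\bar u_1$, and (9) gives $u_n-\operatorname{logit}r\to0$ for class 1 whenever $\xi$ is bounded. Comparing two values of $\xi$ shows that $W\to0$. Consequently $u_*=U_0(r)$, and every $u_n$ of either class with bounded $\xi$, equals $\operatorname{logit}r+o(1)$.

Define

$$\Psi(\lambda)=\phi(\lambda)-\phi(u_*)-\phi'(u_*)(\lambda-u_*)\ge0,\qquad J_h(t)=E_t\langle\Psi\rangle_n,$$

and let $d=r-\phi'(u_*)$. For $s<t$, Lemma 2 eventually gives

$$J_h(t)-J_{1-h}(s)=(d+\sigma t')\,W\,[\hat U_h(t)-\hat U_{1-h}(s)]\tag{10}$$

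for some $t'\in[s,t]$. Put $B=\sigma W+r(1-r)W^2+|d|W+J_0(0)$, and extract a limit

$$B^{-1}\big(\sigma W,\ r(1-r)W^2,\ dW,\ J_0(0)\big)\to(A_1,A_2,A_3,A_4)\ne0.$$

Chain (10) along fine partitions, alternating the class. For both classes, this gives locally bounded convergence

$$J_h(t)/B\to\bar J(t)=A_4+\int_0^t(A_3+A_1s)\,\bar U'(s)\,ds.\tag{11}$$

We claim that, for both $h$,

$$2\int_0^1\bar J\,dt=A_2\int_0^1\!\!\int\bar u_h^2\,dQ_t^h\,dt+\frac{A_1}{\kappa_h},\tag{12}$$

where the first term on the right is zero if $A_2=0$.

The claim yields a contradiction. By (8) and the strict Jensen inequality, the double integral is smaller for $h=1$ than for $h=0$ when the latter is finite. Also $1/\kappa_1<1/\kappa_0$. The left side of (12) is finite and independent of $h$, so $A_1=A_2=0$. Then $\bar J\ge0$ vanishes on $[0,1]$, and (11) gives $A_3=A_4=0$.

It remains to prove (12). By (i) applied to $\langle\Psi\rangle_n/B$, we may restrict to $|\xi|\le T$ and let $T\to\infty$ afterwards, with $\pm T$ continuity points of $\bar u_h$. Write

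$$\langle\Psi\rangle_n=\Psi(u_n)+j_n,\qquad j_n=v_n-\phi(u_n).$$

Since $\Psi(u_n)=(\frac12+o(1))\,r(1-r)W^2\hat u_n^2$, the first part contributes the first term of (12).

For the second part, put $Y=\lambda-u_n$ and $e_n=\langle|Y|^3e^{|Y|}\rangle_n$. Because $|(\log\phi'')'|\le1$, Taylor's theorem gives

$$j_n=\tfrac12\phi''(u_n)\big[\langle Y^2\rangle_n+O(e_n)\big].$$

Moreover,

$$(u_{n+1}-u_n)\langle e^Y\rangle_n=\langle Ye^Y\rangle_n=\langle Y^2\rangle_n+O(e_n),$$

and $\langle e^Y\rangle_n=1+o(1)$ by (5). Therefore

$$j_n=\tfrac12r(1-r)\big[(1+o(1))(u_{n+1}-u_n)+O(e_n)\big].\tag{13}$$

For any integer $m\ge2$, we have $|y|^3e^{|y|}\le Cm^{-3}(\cosh my-1)$ with an absolute constant $C$. For fixed $m$, inequality (5) and $W\to0$ eventually give $e_n\le2Cm^{-2}(u_{n+m}-u_{n-m})$. Summation yields $\sum_{|\xi|\le T}e_n\le C_TW/m$, with $C_T$ independent of $m$. Since $m$ is arbitrary, this sum is $o(W)$.

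Finally, the binomial–beta identity gives

$$k_n:=\sigma(N_h+1)\int_0^1P_t(n)\,dt=\Big[\Pr\{\mathrm{Bin}(N_h+1,p(t))>n\}\Big]_{t=0}^{t=1}\in[0,1].$$

Using (13) and $r(1-r)=N\sigma^2$,

$$\frac2B\int_0^1E_t[j_n;|\xi|\le T]\,dt=\frac{\sigma W}B\,\frac N{N_h+1}\Big[\sum_{|\xi|\le T}k_n(\hat u_{n+1}-\hat u_n)+o(1)\Big].$$

If $\kappa_h=\infty$, this tends to zero. Otherwise, the central limit theorem shows that the sum converges to

$$\int_{-T}^T\big[Q_1^h(\xi,\infty)-Q_0^h(\xi,\infty)\big]\,d\bar u_h(\xi).$$

As $T\to\infty$, this integral tends to $\bar U(1)-\bar U(0)=1$. This proves (12) and excludes (G). □

## Appendix D: Proof of Theorem 3

Call a map $\mathbf x(\mathbf n)$ with $\min_kx_k(\mathbf n)=0$ *realizable* if some cost $c$ makes $\mathbf x(\mathbf n)$ the unique minimizer of $\mathbf n\cdot\mathbf x+c(\mathbf x)$ over the range of the map. Positive scaling preserves this property. Put

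$$F_{\mathbf x}(\mathbf p,\mathbf q)=\mathbf p\cdot(E_{\mathbf q}\mathbf x-E_{\mathbf p}\mathbf x),$$

with expectations over multinomial counts. We show by induction on $K$ that, for all $N\ge2$ and $\epsilon>0$, some realizable map satisfies

$$F_{\mathbf x}(\mathbf p,\mathbf q)\ge\|\mathbf p-\mathbf q\|^2-\epsilon.\tag{14}$$

For $K=1$, take $\mathbf x=0$. For $N=2$ and any $K$, take $x_k(\mathbf n)=\max_jn_j-n_k$, which is the fair Brier score [6]. Then $F_{\mathbf x}=\|\mathbf p-\mathbf q\|^2$. Give $\mathbf x(\mathbf m)$ the cost $\frac12\|\mathbf m\|^2-2\max_jm_j$. The objective becomes $\frac12\|\mathbf n-\mathbf m\|^2-\frac12\|\mathbf n\|^2$, so the map is realizable.

Now let $N\ge3$ and $K\ge2$, and put $m=N-n_K$. Define

$$\mathbf o(\mathbf n)=\begin{cases}(1,\ldots,1,0),&m\le N-2,\\ \mathbf 0,&m=N-1,\\ (0,\ldots,0,N-1),&m=N.\end{cases}$$

The respective costs $\frac32-N$, $0$ and $-\frac12$ realize $\mathbf o$. With $s=1-p_K$ and $s'=1-q_K$, direct calculation gives $F_{\mathbf o}=G_N(s,s')$.

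Put $c_0=(\epsilon/4)^{(N-1)/2}$. For $m\in\{N-1,N\}$, induction supplies a realizable map $\mathbf x^{(m)}$ on $K-1$ values and $m$ samples that satisfies (14) with error $c_0\epsilon/4$. Set

$$\mathbf y(\mathbf n)=\big(\mathbf x^{(m)}(n_1,\ldots,n_{K-1}),\,0\big)\quad\text{for }m\ge N-1,$$

and $\mathbf y=\mathbf 0$ otherwise.

The map $A\mathbf o+\mathbf y$ has minimum coordinate zero. Give it $A$ times the outer cost plus the inner cost, taking the inner cost to be zero when $m\le N-2$. For large $A$, minimization first selects $\mathbf o(\mathbf n)$ and then selects $\mathbf y(\mathbf n)$. Thus the map is realizable.

Suppose $s=s'>0$, and let $\mathbf p'$ and $\mathbf q'$ be the pmfs conditioned on the first $K-1$ values. Then

$$F_{\mathbf y}=s\sum_{m=N-1}^N\Pr\{\mathrm{Bin}(N,s)=m\}\,F_{\mathbf x^{(m)}}(\mathbf p',\mathbf q')\ge s^{N-1}\|\mathbf p-\mathbf q\|^2-\frac{c_0\epsilon}4.$$

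If $\|\mathbf p-\mathbf q\|^2\ge\epsilon/2$, then $s^{N-1}\ge c_0$, because $\|\mathbf p-\mathbf q\|^2\le2s^2$. Hence

$$F_{\mathbf y}>c_0\left(\|\mathbf p-\mathbf q\|^2-\epsilon\right)$$

on the whole set $\{s=s'\}$, including the trivial point $s=0$. By continuity, this holds on an open neighborhood of that set. The nonnegative function $G_N(s,s')$ is bounded away from zero outside the neighborhood. Therefore $(A\mathbf o+\mathbf y)/c_0$ satisfies (14) for large $A$, completing the induction.

We may assume $\epsilon<1$. Apply Lemma 3 to a map satisfying (14) with $\epsilon/3$ in place of $\epsilon$. For large $L$, both $D_h$ are at least $L(\|\mathbf p-\mathbf q\|^2-2\epsilon/3)$. Finally, replace each atom by a Dirichlet distribution with that mean and large concentration. The finitely many posterior expectations $\langle\log\theta_k\rangle_{\mathbf n}$ converge as the concentration grows, which gives the stated inequality. The last assertion follows from the strong law of large numbers. □
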